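\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\rl}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\lk}[1]{\overset{#1}{\Longleftarrow}}
\newcommand{\nto}{\not\to}

\title{A Short Proof of the Minimum Cost Homomorphism Dichotomies for
Locally Semicomplete and Quasi-Transitive Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a loopless digraph $H$. In the problem MinHOM($H$) one is given a
digraph $G$ and a cost for sending each vertex of $G$ to each vertex of
$H$, and seeks a cheapest homomorphism of $G$ to $H$. Gupta, Gutin,
Karimi, Kim and Rafiey determined the complexity of this problem when $H$
is locally semicomplete and when $H$ is quasi-transitive. We give a short
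proof of both dichotomies. It uses one reduction for all the hard cases
and relies on no earlier classification or structure theorem. The only
results assumed are that minimum vertex cover is NP-hard and that minimum
cuts can be found in polynomial time.
\end{abstract}

\section{Introduction}

Minimum cost homomorphisms were first studied by Gutin, Rafiey, Yeo and
Tso \cite{lora} as a model for a repair problem in logistics. A {\em
homomorphism} of a digraph $G$ to a digraph $H$ is a map
$f:V(G)\to V(H)$ that takes arcs to arcs. For fixed $H$, an instance of
MinHOM($H$) consists of $G$ and nonnegative integer costs $c_i(u)$, where
$u\in V(G)$ and $i\in V(H)$. The task is to find a homomorphism $f$
minimizing $\sum_u c_{f(u)}(u)$, or to report that there is no
homomorphism. All our digraphs are finite and loopless. The remaining
terms are defined in Section \ref{terms}.

The complexity of MinHOM($H$) was settled for undirected graphs in
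\cite{graphs} and for semicomplete digraphs in \cite{semi}. Gupta, Gutin,
Karimi, Kim and Rafiey \cite{source} then treated two generalizations of
semicomplete digraphs. To state their results, let $O_1,\dots,O_4$ be the
four digraphs on $\{1,\dots,6\}$ whose arcs are
\[
13,\ 14,\ 15,\ 16,\ 24,\ 25,\ 26,\ 36,\ 45,\ 46
\]
together with a subset of $\{12,56\}$.

\begin{theorem}[\cite{source}]\label{local}
For a locally semicomplete digraph $H$, the problem MinHOM($H$) has a
polynomial-time algorithm if each component of $H$ is acyclic or is a
directed cycle $\vec C_k$ with $k\ge2$. In all other cases it is NP-hard.
\end{theorem}

\begin{theorem}[\cite{source}]\label{quasi}
For a quasi-transitive digraph $H$, the problem MinHOM($H$) has a
polynomial-time algorithm if each component $H'$ of $H$ satisfies one of
the following:
\begin{itemize}
\item $H'$ is $\vec C_2$ or an extension of $\vec C_3$;
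\item $H'$ is acyclic, has none of $O_1,\dots,O_4$ as an induced
subdigraph, and $B(H')$ is a proper interval bigraph.
\end{itemize}
In all other cases it is NP-hard.
\end{theorem}

The proof in \cite{source} (we refer to the arXiv version) repairs an
ordering of $B(H)$ by repeated exchanges, justified by a long analysis of
the relative positions of six vertices. For hardness it gives three
reductions and imports the dichotomies of \cite{semi} and \cite{graphs}.
The latter rests on the forbidden subgraph characterization of proper
interval bigraphs \cite{HH} and on further reductions for those
subgraphs. Takhanov \cite{tak} later proved a dichotomy for all
constraint languages, and Hell and Rafiey \cite{HR} a combinatorial one
for all digraphs. These theorems have long proofs, and their criteria
must still be translated into the explicit conditions above.

We prove Theorems \ref{local} and \ref{quasi} directly. Our language is
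the digraph of ordered pairs of Hell and Rafiey \cite{HR}. Our one
reduction, Lemma \ref{reduction}, is a version of the hardness criteria
of \cite{HR,tak}, and we prove it in full. The simplification comes from
three arguments.
\begin{itemize}
\item One chain of four pairs locates the obstructions $O_i$, and a
topological sort then gives the required ordering (Theorem \ref{merge}).
This replaces the exchanges and their case analysis. The plan of starting
from $B(H)$, and the six vertices examined, are those of \cite{source}.
\item For any $H$, the problem is NP-hard once an induced directed cycle
shares an arc with a transitive triple (Lemma \ref{cycle}). This settles
the hard components that contain a cycle, in both theorems.
\item An argument on three vertices gives hardness when $B(H)$ is not a
proper interval bigraph (Lemma \ref{bigraph}), without a list of
forbidden subgraphs. It adapts the triangle argument from the theory of
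transitive orientations \cite{gallai,gol}; compare Lemma 2.4 in the arXiv
version of \cite{HR}.
\end{itemize}

Section \ref{terms} fixes notation and recalls, with proofs, the standard
facts on Min-Max orderings. Section \ref{poly} deals with the polynomial
cases and Section \ref{hard} with the hard ones.

\section{Terminology and Notation}\label{terms}

We write $x\to y$ when $xy$ is an arc, and $N^+(x)$, $N^-(x)$ for the
sets of out- and in-neighbors of $x$. A {\em sink} has no out-neighbor
and a {\em source} has no in-neighbor. Adjacency, distance and components
refer to the underlying undirected graph. The {\em converse} of a digraph
has all arcs reversed.

A digraph is {\em locally semicomplete} if any two vertices with a common
in-neighbor or a common out-neighbor are adjacent. It is {\em
quasi-transitive} if $x$ and $z$ are adjacent whenever $x\to y\to z$ and
$x\ne z$. A {\em transitive triple} is a set of three arcs $xy,yz,xz$. A
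directed cycle, possibly of length two, is {\em induced} if there are no
other arcs among its vertices. A shortest directed cycle is always
induced. An {\em extension} of $\vec C_k$ has its vertices partitioned
into nonempty sets $X_i$, $i\in\mathbb Z_k$, and its arcs are all the
pairs in the sets $X_i\times X_{i+1}$.

Bipartite graphs have white and black vertices, and we view them as
digraphs with all edges directed from white to black. The bipartite graph
$B(H)$ has a white copy $x'$ and a black copy $x''$ of each $x\in V(H)$,
with $x'\to y''$ exactly when $x\to y$. A {\em proper interval bigraph}
is a bipartite graph whose vertices can be given closed intervals, none
containing another of the same color, so that vertices of different
colors are adjacent exactly when their intervals meet.

In a linearly ordered digraph, arcs $xu$ and $yv$ {\em cross} if $x<y$
and $v<u$. The ordering is {\em Min-Max} if $xv$ and $yu$ are arcs
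whenever $xu$ and $yv$ cross.

We may use negative costs, since adding a constant to all costs of a
vertex does not change which homomorphisms are optimal. We may also
confine a vertex to a {\em list} of images, by giving each excluded image
a cost larger than the sum of all permitted costs in the instance.

The next lemma is known; see \cite{CCJK,semi,graphs}.

\begin{lemma}\label{standard}
{\rm (a)} In a Min-Max ordering, let $l(x)$ and $r(x)$ be the first and
last out-neighbors of a non-sink $x$. Then $l$ and $r$ are nondecreasing,
and $N^+(x)$ consists of the non-sources $v$ with $l(x)\le v\le r(x)$.

{\rm (b)} The proper interval bigraphs are exactly the bipartite graphs
with a Min-Max ordering.

{\rm (c)} If $H$ has a Min-Max ordering, then MinHOM($H$) is solvable in
polynomial time.
\end{lemma}

\pf (a) Let $x<y$. If $l(y)<l(x)$ then $x\to l(y)$, and if $r(y)<r(x)$
then $y\to r(x)$; both are absurd. If $l(x)<v<r(x)$, then an arc $zv$
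with $z\neq x$ crosses $x\,l(x)$ or $x\,r(x)$, so $x\to v$.

(b) Given the intervals, order each color class by left endpoints, or
equivalently by right endpoints. If $xu$ and $yv$ cross, then
$\min I_x\le\min I_y\le\max I_v$ and $\min I_v\le\min I_u\le\max I_x$.
So $x\to v$, and similarly $y\to u$.

Conversely, take a Min-Max ordering. Isolated vertices can be given
disjoint intervals far from the rest, so assume there are none. Number
the white vertices $1,\dots,p$ and the black vertices $1,\dots,q$ in
order, and put $\delta=1/(p+1)$. By (a), the white intervals
$[l(i)-1+i\delta,\ r(i)+i\delta]$ and the black intervals
$[j,\ j+\delta/2]$ are as required.

(c) Let $V(H)=\{1,\dots,n\}$ in order. Use lists to keep non-sinks of $G$
off the sinks of $H$, and non-sources off the sources. By (a), a map $f$
obeying the lists is a homomorphism if and only if, for every arc $uv$ of
$G$ and non-sink $i$ of $H$,
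\[
f(u)\ge i \text{ implies } f(v)\ge l(i),\qquad
f(v)\ge r(i)+1 \text{ implies } f(u)\ge i+1 .
\]
Take a node $(u,i)$ for each statement $f(u)\ge i$, $1\le i\le n+1$.
Identify all $(u,1)$ to a node $s$ and all $(u,n+1)$ to a node $t$. Give
$(u,i)\to(u,i+1)$ capacity $c_i(u)$ and its reverse infinite capacity,
and add an arc of infinite capacity for each implication. The finite
$(s,t)$-cuts are the sets $\{(u,i):i\le f(u)\}$ with $f$ satisfying the
implications, and the capacity of such a cut is the cost of $f$. \qed

We say that $(x,y)\Rightarrow(u,v)$ is a {\em link} if $x\to u$,
$y\to v$, and at least one of the {\em diagonals} $xv$, $yu$ is not an
arc. This forces $x\ne y$ and $u\ne v$. The link is {\em strict} if
exactly one diagonal is an arc. We sometimes display a missing diagonal
above the arrow. Links, taken in either direction, generate an
equivalence relation $\sim$ on ordered pairs of distinct vertices, and
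its equivalence classes are called {\em classes}. (Links are the arcs of
the digraph $H^*$ of \cite{HR}.) The following facts are immediate from
the definitions.
\begin{description}
\item[(L1)] Reversing both pairs of a link gives a link with the same
diagonals. Hence the reverses of the pairs in a class form a class.
\item[(L2)] An ordering is Min-Max if and only if, for every link
$(x,y)\Rightarrow(u,v)$, we have $x<y$ exactly when $u<v$.
\item[(L3)] A link starts at $(x,y)$ if and only if $N^+(x)$ and $N^+(y)$
are nonempty and different. A link ends at $(x,y)$ if and only if the
same holds for $N^-(x)$ and $N^-(y)$.
\item[(L4)] $(x,y)\Rightarrow(u,v)$ is a (strict) link of $H$ if and only
if $(x',y')\Rightarrow(u'',v'')$ is a (strict) link of $B(H)$.
\end{description}

\section{Polynomial Cases}\label{poly}

Each component of an input maps into one component of $H$, and we can try
each in turn. So the next two theorems, with Lemma \ref{standard}(c),
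give the polynomial parts of Theorems \ref{local} and \ref{quasi}. The
first uses the ordering of \cite{BJ,source}.

\begin{theorem}\label{easy}
If $H$ is an extension of a directed cycle, then MinHOM($H$) is solvable
in polynomial time. If $H$ is connected, acyclic and locally
semicomplete, then it has a Min-Max ordering.
\end{theorem}

\pf A homomorphism $g$ of a connected input to $\vec C_k$ is determined
by the image of one vertex. For each of the at most $k$ such $g$, send
every vertex $u$ to its cheapest image in $X_{g(u)}$, and keep the best
result.

For the second statement, take a longest directed path $v_1\dots v_p$. If
it is not spanning, some vertex $w$ outside it has a neighbor on it.
Passing to the converse if necessary, let $v_i\to w$ with $i$ largest.
Then $i<p$ and $w$ is adjacent to $v_{i+1}$. So $w\to v_{i+1}$, and
inserting $w$ lengthens the path. Thus the path is spanning, and by
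acyclicity all arcs go forward along it.

If $v_i\to v_j$ with $j>i+1$, local semicompleteness gives
$v_{i+1}\to v_j$ and $v_i\to v_{j-1}$. Crossing arcs $v_iv_r$ and
$v_jv_s$ satisfy $i<j<s<r$, so shortening $v_iv_r$ repeatedly yields
$v_iv_s$ and $v_jv_r$. \qed

\begin{theorem}\label{merge}
Let $H$ be acyclic and quasi-transitive, with no induced $O_i$. If $B(H)$
is a proper interval bigraph, then $H$ has a Min-Max ordering.
\end{theorem}

\pf Note that $H$ is transitive: $x\to y\to z$ implies $x\to z$. By Lemma
\ref{standard}(b), $B(H)$ has a Min-Max ordering. Its white and black
vertices give two orderings $<_1$ and $<_2$ of $V(H)$. By (L2) and (L4),
\begin{equation}\label{two}
x<_1y \ \text{ if and only if }\ u<_2v,
\qquad\text{for every link }(x,y)\Rightarrow(u,v).
\end{equation}

\noindent{\bf Claim.} {\em If $(a,b)\Rightarrow(x,y)\Rightarrow(d,c)$,
then $<_1$ and $<_2$ agree on $x,y$.}
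\medskip

Suppose they disagree. Then (\ref{two}) gives
\begin{equation}\label{flip}
a<_1b\ \text{ if and only if }\ c<_2d .
\end{equation}
So there is no link from $(a,b)$ to $(d,c)$. As $a\to d$ and $b\to c$ by
transitivity, we must also have $a\to c$ and $b\to d$.

The arcs $bx$ and $yd$ cannot both be missing. Otherwise $yx$ would be
missing too, since $b\to y$, and (\ref{two}) applied to
\[
(a,b)\rl{bx}(x,c)\lk{yx}(a,y)\rl{yd}(d,c)
\]
would contradict (\ref{flip}). Our assumptions are symmetric under
exchanging $(a,x,d)$ with $(b,y,c)$, so $ay$ and $xc$ cannot both be
missing either. But the two given links say that one of $bx,ay$ and one
of $xc,yd$ is missing. By the same symmetry assume $b\nto x$. It follows
in turn that $y\to d$, $x\nto c$ and $a\to y$. We now have the arcs
\[
ax,\ ay,\ ac,\ ad,\ by,\ bc,\ bd,\ xd,\ yc,\ yd .
\]

The five pairs not joined by these arcs also consist of distinct
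vertices: $a\ne b$, $x\ne y$ and $c\ne d$ by the links, and
$x\notin\{b,c\}$ because $bc$ is an arc while $xc$ and $bx$ are not. Each
of $ba,yx,cx$ would force $b\to x$, and each of $xb,xy,dc$ would force
$x\to c$. Since $H$ has no 2-cycle, the only other possible arcs are $ab$
and $cd$. So $a,b,x,y,c,d$, numbered $1,\dots,6$, induce some $O_i$. This
proves the Claim.
\medskip

For a non-sink $x$, let $\alpha(x)$ be the sum of the positions in $<_2$
of its first and last out-neighbors. By Lemma \ref{standard}(a) for
$B(H)$, the function $\alpha$ is nondecreasing along $<_1$, and
$\alpha(x)=\alpha(y)$ exactly when $N^+(x)=N^+(y)$. For a non-source $x$,
define $\beta(x)$ in the same way from its in-neighbors and $<_1$. By
(L3) and symmetry,
\begin{align*}
\alpha(x)<\alpha(y)&\ \text{ if and only if }\ x<_1y
 \text{ and a link starts at }(x,y),\\
\beta(x)<\beta(y)&\ \text{ if and only if }\ x<_2y
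 \text{ and a link ends at }(x,y),
\end{align*}
where an inequality is false if either side is undefined. By the Claim,
we never have both $\alpha(x)<\alpha(y)$ and $\beta(x)>\beta(y)$.

Let $R$ be the digraph on $V(H)$ with an arc $xy$ whenever
$\alpha(x)<\alpha(y)$ or $\beta(x)<\beta(y)$. Suppose $R$ has a directed
cycle, and take a shortest one. The same function cannot increase along
two consecutive arcs, since a single arc could replace them. So the two
functions alternate, and both are defined at every vertex of the cycle.
But then $\alpha+\beta$ increases along every arc of the cycle, which is
impossible.

Hence $V(H)$ has an ordering in which all arcs of $R$ go forward. For
each link $(x,y)\Rightarrow(u,v)$, this ordering agrees with $<_1$ on
$x,y$ and with $<_2$ on $u,v$. By (\ref{two}) and (L2) it is Min-Max.
\qed

\section{NP-Hardness}\label{hard}

Call a class {\em hard} if it contains a strict link and also contains
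some pair together with its reverse. A link of an induced subdigraph of
$H$ is a link of $H$, strict if it was strict before. So $H$ has a hard
class whenever one of its induced subdigraphs does.

\begin{lemma}[cf.\ \cite{HR,tak}]\label{reduction}
If $H$ has a hard class, then MinHOM($H$) is NP-hard.
\end{lemma}

\pf By (L1) the class is closed under reversal. It therefore contains a
strict link $(x_0,y_0)\Rightarrow(x_1,y_1)$ whose missing diagonal is
$y_0x_1$. Extend it to a sequence of pairs $(x_i,y_i)$, $0\le i\le m$,
with consecutive pairs joined by links, that ends at
$(x_m,y_m)=(y_0,x_0)$. Let $P=z_0\dots z_m$ be the oriented path whose
$i$th arc points the same way as the $i$th link. Give $z_i$ the list
$\{x_i,y_i\}$, and write $t_i=0$ if $z_i$ is sent to $x_i$ and $t_i=1$ if
it is sent to $y_i$.

The first arc of $P$ imposes exactly the condition $t_0\le t_1$. The
$i$th arc allows $t_{i-1}=t_i$ and excludes at least one of the two
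unequal assignments. So there is a fixed sign $\varepsilon_i$ such that
$|t_i-t_{i-1}|=\varepsilon_i(t_i-t_{i-1})$ for all homomorphisms obeying
the lists. Thus the {\em penalty}
\[
\sum_{i=2}^m|t_i-t_{i-1}|=\sum_{i=2}^m\varepsilon_i(t_i-t_{i-1})
\]
is linear in the $t_i$, and can be charged through vertex costs. Images
of $z_0$ and $z_m$ in $\{x_0,y_0\}$ extend to $P$ with zero penalty if
and only if $t_0\le t_m$. This says that at least one of the two images
is $x_0$.

Given an undirected graph $X$ on $n$ vertices, replace each edge by a
copy of $P$ with the same ends. Charge $n$ times the penalty on each
copy, and charge 1 for each vertex of $X$ sent to $x_0$. A homomorphism
with a nonzero penalty costs at least $n$. The sets of vertices of $X$
sent to $x_0$ by homomorphisms without penalty are exactly the vertex
covers of $X$. So the minimum cost is the size of a smallest vertex
cover, which is NP-hard to compute \cite{karp}. \qed

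We now find a hard class in three situations. The next three lemmas hold
for arbitrary loopless digraphs.

\begin{lemma}\label{cycle}
If an induced directed cycle of $H$ shares an arc with a transitive
triple, then $H$ has a hard class.
\end{lemma}

\pf Let the cycle be $C=v_0\dots v_{k-1}$, with indices modulo $k$. Let
$v_0v_1$ be the shared arc and $w$ the third vertex of the triple. As $C$
is induced, $w$ is not on $C$, and
\begin{equation}\label{rotate}
(v_i,v_j)\Rightarrow(v_{i+1},v_{j+1})\qquad\text{whenever } i\ne j .
\end{equation}
Let $2\le j\le k-1$. According to the place of $w$ in the triple, we have
\[
\begin{array}{ll}
(v_0,v_j)\Rightarrow(w,v_{j+1})\Leftarrow(v_1,v_j)
 &\text{ if } v_0\to w \text{ and } v_1\to w,\\[2pt]
(v_0,v_j)\Leftarrow(w,v_{j-1})\Rightarrow(v_1,v_j)
 &\text{ if } w\to v_0 \text{ and } w\to v_1,\\[2pt]
(v_1,v_{j+1})\Leftarrow(w,v_j)\Leftarrow(v_0,v_{j-1})
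 &\text{ if } v_0\to w\to v_1 .
\end{array}
\]
In each link the diagonal avoiding $w$ is missing, because $C$ is
induced. By (\ref{rotate}), each line gives
$(v_0,v_j)\sim(v_0,v_{j-1})$. Hence
\[
(v_0,v_1)\sim(v_0,v_{k-1})\sim(v_1,v_0),
\]
where the first step is an equality if $k=2$.

If the triple is $xy,yz,xz$, then $(x,y)\rl{yy}(y,z)$ is a strict link.
In the first two cases one of its pairs is $(v_0,v_1)$. In the third,
$(x,y)=(v_0,w)\Leftarrow(v_{k-1},v_0)\Rightarrow(v_0,v_1)$. So the class
of $(v_0,v_1)$ is hard. \qed

\begin{lemma}\label{obstruction}
If $H$ has an induced $O_i$, then $H$ has a hard class.
\end{lemma}

\pf In each $O_i$ we have
\[
(6,5)\lk{35}(3,4)\lk{23}(1,2)\rl{23}(3,6)\lk{33}(1,3)\rl{35}(5,6),
\]
and the first link is strict because $4\to6$. \qed

\begin{lemma}\label{bigraph}
If $B(H)$ is not a proper interval bigraph, then $H$ has a hard class.
\end{lemma}

\pf Suppose $H$ has no hard class. By (L4), neither has $B(H)$. By Lemma
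\ref{standard}(b) it is enough to find a Min-Max ordering of $B(H)$.
Components can be listed one after another, so consider one component $B$
with at least one edge. Write $N(x)$ for the set of all neighbors of $x$.
All pairs below consist of vertices of $B$ of equal color. By (L3), the
pair $(x,y)$ occurs in a link exactly when $N(x)\ne N(y)$. We use the
following observation twice.
\begin{quote}
$(*)$ If $N(x)\cap N(y)=\emptyset$, then a link joins $(x,y)$ and $(u,v)$
for all $u\in N(x)$ and $v\in N(y)$. If $u,v$ are chosen on one shortest
path between $x$ and $y$, they are closer together than $x,y$.
\end{quote}

In a class that contains a link, take a pair $(x,y)$ at minimum distance.
By $(*)$, $x$ and $y$ have a common neighbor $w$. Some $v$ is adjacent to
just one of them, so a strict link joins $(x,y)$ to $(w,v)$ or to
$(v,w)$. As the class is not hard, it differs from its reverse.

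From each two such mutually reverse classes select one, and put $x<y$ for
all pairs $(x,y)$ in it. Compare vertices with equal neighborhoods by a
fixed numbering of $V(B)$. Then $<$ is a tournament on each color class
and satisfies the condition in (L2). It remains to show that $<$ is
transitive.

If it is not, choose $x<y<z<x$ with the distance between $x$ and $y$ as
small as possible. The sets $N(x),N(y),N(z)$ are not all equal, since the
numbering has no cycle. They are not pairwise disjoint either, since
otherwise $(*)$ would turn suitable neighbors of $x,y,z$ into such a
triple with a smaller distance. So one of the following holds, after
renaming $x,y,z$ cyclically.
\begin{itemize}
\item Some $w$ is adjacent to $x$ and $y$ but not to $z$. In this case
let $v$ be any neighbor of $z$.
\item Some $w$ is adjacent to all three, and some $v$ is adjacent to $z$
but to neither $x$ nor $y$.
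\end{itemize}
In both cases links join $(w,v)$ to $(x,z)$ and to $(y,z)$. Thus
$(x,z)\sim(y,z)$, contradicting $y<z<x$. \qed

\begin{lemma}\label{hardlocal}
A connected locally semicomplete digraph $H$ with no hard class is
acyclic or is a directed cycle.
\end{lemma}

\pf Otherwise $H$ has an induced directed cycle $C$ and a vertex $w$
outside $C$ adjacent to some $v$ on $C$. If $v\to w$, then $w$ is
adjacent to the successor $v^+$ of $v$. Whichever way this arc points,
$vv^+$ lies in a transitive triple, contrary to Lemma \ref{cycle}. If
$w\to v$, use the predecessor of $v$ instead. \qed

\begin{lemma}\label{hardquasi}
A connected quasi-transitive digraph $H$ with no hard class is acyclic,
or is $\vec C_2$, or is an extension of $\vec C_3$.
\end{lemma}

\pf Suppose $H$ is not acyclic, and let $xy$ be any arc of any induced
directed cycle. By Lemma \ref{cycle} it lies in no transitive triple. So
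for $z\notin\{x,y\}$, quasi-transitivity gives
\begin{equation}\label{close}
y\to z\ \text{ if and only if }\ z\to x .
\end{equation}
If $x,y$ form a 2-cycle, then $y\to z\to x$ would put $yx$ in a
transitive triple. Hence $y\nto z$ and $z\nto x$ for all such $z$. The
same holds with $x$ and $y$ exchanged, so $H=\vec C_2$.

Now let $H$ have no 2-cycle. Then every directed 3-cycle is induced, and
(\ref{close}) says that $N^+(y)=N^-(x)$. In particular there is a
directed 3-cycle $v_0v_1v_2$. Put $X_i=N^+(v_{i-1})=N^-(v_{i+1})$, with
indices modulo 3. Each $w\in X_i$ lies on the 3-cycle
$v_{i-1}wv_{i+1}$, so
\[
N^+(w)=N^-(v_{i-1})=X_{i+1},\qquad N^-(w)=N^+(v_{i+1})=X_{i-1}.
\]
The sets $X_i$ are disjoint because $H$ has no loops, and they cover
$V(H)$ because $H$ is connected. Thus $H$ is an extension of $\vec C_3$.
\qed

\noindent{\bf Proof of Theorems \ref{local} and \ref{quasi}: }
The polynomial parts were proved in Section \ref{poly}. Suppose a
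component $H'$ fails the stated condition. In Theorem \ref{local}, $H'$
has a hard class by Lemma \ref{hardlocal}. In Theorem \ref{quasi}, it has
one by Lemma \ref{hardquasi} if it contains a directed cycle, and by
Lemma \ref{obstruction} or Lemma \ref{bigraph} if it is acyclic. So $H$
has a hard class, and MinHOM($H$) is NP-hard by Lemma \ref{reduction}.
\qed

\end{document}
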